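\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remarks}{Remarks}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\dox}{\mathrm{do}(x)}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title{Additional Outcomes Generically Replace Missing Instruments\\ in Monotone Outcome Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary instrument can identify the effects of several treatments in a nonseparable model if the first stage is monotone in its noise. We show that additional outcomes can take the place of this assumption. Each outcome is bounded and strictly increasing in its own scalar noise, and all outcomes may respond to the treatments. Given the instrument, the treatments and the noises have a positive density on a compact set. For $d$ continuous treatments and models with $d^2+3d+4$ or more derivatives, we prove a dichotomy. With one outcome the interventional distribution is never identified. With two or more it is identified for almost every first stage, in the sense of a Gaussian perturbation. In Gevrey classes of sufficiently high order, $d+2$ outcomes suffice. In both cases, and for almost every first stage, the Distributional Instrumental Variable estimator is consistent with an arbitrary treatment generator and uniformly smooth increasing outcome generators. For regular linear quantile models, including treatments with any finite number of levels, two outcomes give root-$n$ estimation of interior quantiles for almost every first stage. The associated confidence sets are valid for every first stage.
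\end{abstract}

\section{Introduction}

Valid instruments are hard to find, and the classical instrumental variable (IV) approach needs many of them. Two-stage least squares requires one instrument per treatment. Instrumental quantile regression requires as many instrument values as there are unknowns at each quantile level \citep{ch2005}. Outcomes are much easier to obtain. A school lottery is followed by several test scores, and a gene perturbation by thousands of expression levels. This paper asks whether recording more outcomes can make up for having too few instruments.

We consider a treatment $X\in\R^d$, outcomes $Y_k=f_k(X,U_k)$ for $k=1,\dots,p$, and a binary instrument $Z$. Hidden confounding makes the noise vector $U=(U_1,\dots,U_p)$ dependent on $X$. The structural assumptions are:
\begin{enumerate}[label=(\textit{A\arabic*})]
\item validity: $Z$ is independent of the vector $U$;
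\item outcome monotonicity: each $f_k(x,\cdot)$ is strictly increasing.
\end{enumerate}
The estimand is the distribution of $Y$ under the intervention $\mathrm{do}(X:=x)$.

This outcome model is taken from \citet{div}. Their Distributional Instrumental Variable (DIV) method fits a generative model to the law of $(X,Y)$ given $Z$. They show that a binary instrument can then identify the effects of several treatments, provided that the outcome noise is pre-additive and each treatment is monotone in its own scalar noise. The latter condition says that the instrument never changes a unit's rank in any treatment. It is doubtful when treatments affect one another, and their implementation, which by default uses 50-dimensional noise, does not impose it. They prove consistency in a linear model with four parameters, and leave convergence rates and uncertainty quantification for flexible models open.

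Their proofs recover each $f_k$ from the $k$th outcome alone. However, (A1) also says that the \emph{copula} of $U$ is the same in both instrument groups. We show that this restriction is enough to identify the model, for almost every first stage. The results below assume compact supports and a positive density of $(X,U)$ given $Z$.
\begin{itemize}
\item In the nonparametric class of $C^s$ models, no model with one outcome is identified (Proposition~\ref{prop:one}). If $s\ge d^2+3d+4$, two outcomes give identification for almost every first stage. With enough outcomes, $s=2$ suffices (Theorem~\ref{thm:general}).
\item If the interventional quantiles are linear in finitely many known functions of $x$, two outcomes suffice under mild regularity, whatever the number of functions (Theorem~\ref{thm:linear}). For almost every first stage, interior quantiles are then estimable at the root-$n$ rate (Theorem~\ref{thm:rootn}).
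\item In the setting of Theorem~\ref{thm:general}, DIV with uniformly smooth increasing outcome generators is consistent, at a polynomial rate in the $C^s$ classes. Its treatment generator may be arbitrary (Theorem~\ref{thm:div}).
\end{itemize}
No outcome has to be a negative control, and the noises need not follow a factor model. The qualifier `almost every' cannot be removed. It concerns only the true model: the competing models range over the whole class.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:setting} gives the model, explains why a second outcome helps, and defines `almost every'. Section~\ref{sec:ident} contains the identifiability results and Section~\ref{sec:est} their statistical consequences. Proofs are in the appendices.

\section{Related work and preliminaries}\label{sec:related}

\subsection{Related work}

One line of work restricts the first stage. \citet{in2009} assume that it is monotone in a scalar noise and that a common support condition holds. \citet{torg2015} and \citet{df2015} add outcome monotonicity and allow discrete instruments. \citet{guns2026} treats cyclically monotone multivariate first stages. These results and those of \citet{div} give explicit conditions within a restricted family of first stages. Ours do not contain them, but apply to almost every first stage without such a restriction.

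A second line leaves the first stage free and asks more of the instrument. It includes \citet{ch2005} and the local analysis of \citet{ccln2014}. For vector outcomes, \citet{kono2024} takes the treatment and the instrument to have the same finite support. When the noise is additive, full independence can compensate for a small instrument \citep{dunker2014,loh2019,hsicx}. Proposition~\ref{prop:one} shows that it cannot do so for one nonseparable outcome in our classes.

The closest ideas use further observed variables. \citet{ce2021} and \citet{feng2024} supplement a small instrument with covariates. In our setting the part of the covariate is played by the noise of another outcome, which is unobserved and cannot be recovered from that outcome alone. \citet{mp2013} use a secondary outcome to tighten bounds under noncompliance. \citet{zhou2024} obtain identification from three outcomes that are conditionally independent given treatment and confounder, which we do not assume. In a linear setting, stationary subspace analysis \citep{ssa} also uses the invariance of a joint law across environments. The outstrumental variables of \citet{schur2026} are different: there the outcome mechanism itself changes between environments.

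Our notion of genericity is a form of prevalence \citep{hsy1992}, which \citet{andrews2017} applied to completeness conditions. Comparing the size of a class of alternatives with a small-ball probability is the method of \citet{syc1991}. The use of metric entropy to compare functions of different numbers of variables goes back to Vitushkin and Kolmogorov \citep[see][]{kt1961}. The new steps are the construction of many independent restrictions from the copula, and a mixed-derivative bound that lets two outcomes suffice in every dimension.

\subsection{Notation}

We write $\ell=d+p$ and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors are componentwise. The law given $Z=z$ is $P_z$. For an integer $s$, the $C^s$ norm is the largest supremum of a derivative of order at most $s$. A function is \emph{Gevrey of order $\gamma$ with constant $M$} if, for every $j\ge0$, its derivatives of order $j$ are bounded by $M^{j+1}(j!)^\gamma$. Such functions are infinitely differentiable, and for $\gamma\geq1$ they include those analytic on a closed cube. Positive constants $c$ and $K$ may change from line to line.

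\section{Setting and motivating theory}\label{sec:setting}

\subsection{SCM and estimand}

Let $\mu$ be a probability measure with compact support $\cX\subset\R^d$. Let $Z$ take each of the values $0$ and $1$ with positive probability. The structural causal model (SCM) is
\begin{equation}\label{eq:scm}
X:=g(Z,\eta_X),\qquad Y_k:=f_k(X,U_k),\quad k=1,\dots,p,
\end{equation}
where $Z$ is independent of $(\eta_X,U)$. The noise $\eta_X$ has any dimension and $g$ is any measurable map into $\cX$. Each $U_k$ is uniform on $[0,1]$, and $C$ denotes the joint distribution function of $U$. Each $f_k$ is continuous on $\cX\times[0,1]$ and strictly increasing in its last argument.

Thus $f_k(x,t)$ is the $t$-quantile of $Y_k$ under $\mathrm{do}(X:=x)$. Let $F_k(x,\cdot)$ be the corresponding distribution function. The estimand is
\[
F^{\dox}(y)=C\big(F_1(x,y_1),\dots,F_p(x,y_p)\big),\qquad x\in\cX .
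\]
Write $f(x,t)=(f_k(x,t_k))_{k\le p}$. The model implies
\begin{equation}\label{eq:restr}
P_z\big(Y\le f(X,t)\big)=C(t)\qquad\text{for all }t\in[0,1]^p,\ z\in\{0,1\}.
\end{equation}
A \emph{candidate} is a pair $(\tilde f,\tilde C)$ of outcome functions as above and a copula. Its interventional distribution function is $\tilde F^{\dox}$, and its misfit to the observed law is
\[
\Delta(\tilde f,\tilde C)=\max_{z}\sup_{t\in[0,1]^p}\big|P_z\big(Y\le\tilde f(X,t)\big)-\tilde C(t)\big| .
\]
By \eqref{eq:restr}, any SCM of the form \eqref{eq:scm} that reproduces the observed law has $\Delta=0$, whatever its first stage.

Unless stated otherwise, we assume that in the true model $(X,U)$ has, given $Z=z$, a continuous and strictly positive density $\pi_z$ with respect to $\mu(dx)\,du$ on $\cX\times[0,1]^p$. Independence of $U$ and $Z$ says that $\pi_1-\pi_0$ belongs to
\[
\cE=\Big\{e\text{ continuous on }\cX\times[0,1]^p:\ \int e(x,u)\,\mu(dx)=0\text{ for all }u\Big\}.
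\]
Conversely, any two laws of $(X,U)$ that share the same copula as their $U$-marginal arise from an SCM \eqref{eq:scm}. To see this, draw $U$, draw $X(0)$ and $X(1)$ from the two conditional laws given $U$, and put $\eta_X=(X(0),X(1))$.

\subsection{One outcome and two outcomes}

\begin{example}[Counting equations]\label{ex:count}
Let the treatment have $m\ge3$ levels. With one outcome, \eqref{eq:restr} gives two equations for the $m$ unknowns at each quantile level. Using more levels does not help, since each brings $m$ new unknowns. With two outcomes and $N$ levels for each, there are $2mN$ unknowns. The probability that both outcomes fall below their quantiles must agree in the two instrument groups for every \emph{pair} of levels. This gives $N^2$ equations, which outnumber the unknowns once $N>2m$.
\end{example}

The example has a simple interpretation. If $U_2$ were observed, its interactions with $Z$ would be further instruments for $Y_1$, and likewise with the roles exchanged. Recovering either noise requires the solution of the other problem. Our theorems show that the two problems nevertheless have only one joint solution. The failure with one outcome, in contrast, is general.

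\begin{proposition}\label{prop:one}
Let $p=1$, let $\mu$ be Lebesgue measure on $[0,1]^d$, and let $s\ge1$. Suppose that $f,\pi_0,\pi_1$ are $C^s$ and $\partial_uf>0$. Then there is another SCM with these properties, positive densities and the same outcome range, which has the same observed law and a different interventional distribution.
\end{proposition}
\begin{proof}See Appendix~\ref{app:one}.\end{proof}

\subsection{Almost every first stage}

A second outcome cannot always help. If $U_2$ is independent of $(Z,X,U_1)$, the alternative model in Proposition~\ref{prop:one} remains valid after $Y_2$ is added. To say that failures are rare, we perturb the first stage at random.

Let $G$ be a centred stationary Gaussian field on $\R^\ell$ with $C^1$ paths and covariance function $w\mapsto\int e^{i\omega^\top w}S(\omega)\,d\omega$, where $S>0$ everywhere. Then
\[
G^\circ(x,u)=G(x,u)-\int G(x',u)\,\mu(dx')
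\]
is a random element of $\cE$.

\begin{definition}\label{def:ae}
Fix a model $(f,\pi_0,\pi_1)$. A statement holds \emph{for almost every first stage} if it holds for the model $(f,\pi_0,\pi_1+G^\circ)$, almost surely on the event that $\pi_1+G^\circ$ is strictly positive.
\end{definition}

The perturbation changes only the law of $X$ given $U$ in the group $Z=1$. It leaves the outcome functions, the law of $U$ and hence the estimand unchanged. Our results hold for every starting model in the stated class and with $S$ multiplied by any positive constant, so the perturbation can be arbitrarily small. The null set and the constants may depend on the true model, but not on the candidate.

\section{Identifiability}\label{sec:ident}

We treat a nonparametric class in Section~\ref{sec:general} and linear quantile models in Section~\ref{sec:linear}. Table~\ref{tab} summarises the results.

\begin{table}[h]
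\centering\small
\begin{tabular}{llll}
\toprule
Model class & Outcomes & Identified & Result\\
\midrule
$C^s$, $s\ge1$ & $p=1$ & never & Proposition~\ref{prop:one}\\
$C^s$, $s\ge d^2+3d+4$ & $p\ge2$ & almost always & Theorem~\ref{thm:general}\\
$C^s$, $s\ge2$ & $p\ge d^2+3d+4$ & almost always & Theorem~\ref{thm:general}\\
Gevrey, $\gamma>2d+6$ & $p\ge d+2$ & almost always & Theorem~\ref{thm:general}\\
Linear, $m\ge3$ coefficients & $p=1$ & almost never & Theorem~\ref{thm:linear}(a)\\
Linear, any $m$ & $p\ge2$ & almost always & Theorem~\ref{thm:linear}(b)\\
\bottomrule
\end{tabular}
\caption{Identifiability of the interventional distribution from one binary instrument, under the regularity conditions of each result.}\label{tab}
\end{table}

\subsection{General model class}\label{sec:general}

Let $\mu$ be Lebesgue measure on $\cX=[0,1]^d$. We assume (B1) and one of (B2) and (B2*).
\begin{enumerate}[leftmargin=3.5em]
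\item[(\textit{B1})] Each $f_k(x,\cdot)$ maps $[0,1]$ onto $[0,1]$, and $\partial_uf_k>0$.
\item[(\textit{B2})] The functions $f_k,\pi_0,\pi_1$ are $C^s$, where $\min(p,s)\ge2$ and $\max(p,s)\ge d^2+3d+4$.
\item[(\textit{B2*})] The functions $f_k,\pi_0,\pi_1$ are Gevrey of order $\gamma>2d+6$, and $p\ge d+2$.
\end{enumerate}
In Definition~\ref{def:ae} we take
\[
S(\omega)=(1+\|\omega\|^2)^{-\sigma-\ell/2}\ \text{ with }\sigma=s+\tfrac1{2(d+1)}\ \text{ under (B2)},
\qquad S(\omega)=e^{-\|\omega\|^{1/\gamma}}\ \text{ under (B2*)}.
\]
The perturbed model then stays in the same smoothness class (Lemma~\ref{lem:paths}). Let $\cF_M$ be the set of $\tilde f$ that satisfy (B1) with $\partial_u\tilde f_k\ge1/M$, and whose components have $C^s$ norm, or Gevrey constant, at most $M$. Every outcome model of the class lies in some $\cF_M$.

\begin{theorem}\label{thm:general}
Assume (B1) and either (B2) or (B2*). For almost every first stage, the following hold for all $M$.
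\begin{enumerate}[label=(\alph*)]
\item Every SCM \eqref{eq:scm} with outcome functions in $\cF_M$ that reproduces the observed law has the true interventional distribution at every $x\in\cX$.
\item Uniformly over candidates with $\tilde f\in\cF_M$, the error $\sup_{x,y}|\tilde F^{\dox}(y)-F^{\dox}(y)|$ tends to zero as $\Delta(\tilde f,\tilde C)\to0$. Under (B2) there is $K<\infty$ such that
\[
\sup_{x,y}\big|\tilde F^{\dox}(y)-F^{\dox}(y)\big|\le K\,\Delta(\tilde f,\tilde C)^{\kappa},\qquad\kappa=\frac1{4s(s+d+p+1)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

\begin{remarks}\leavevmode
\begin{enumerate}
\item Identification is global. Candidates need not be close to the truth, and no condition is placed on their copula or first stage.
\item Proposition~\ref{prop:one} applies to each outcome separately. So the law of $(X,Y_1)$ given $Z$ does not determine the effect on $Y_1$, although the law of $(X,Y)$ given $Z$ does.
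\item The outcome functions are not assumed to be smoother than the densities. Case (B2*) shows that the phenomenon persists when everything is infinitely differentiable.
\item Equation \eqref{eq:restr} involves $p$ variables and the unknown functions have $d+1$. This suggests the condition $p\ge d+2$ of (B2*). Two outcomes suffice under (B2) for a further reason. Differentiating $a$ times in each of $t_1,\dots,t_p$ uses about $pa$ derivatives of the densities, but only about $a$ derivatives of each $\tilde f_k$. The unused smoothness of $\tilde f$ makes the set of candidates too small to cancel the perturbation.
\end{enumerate}
\end{remarks}

\subsection{Linear quantile model class}\label{sec:linear}

Now let $\mu$ and $G$ be arbitrary, as in Section~\ref{sec:setting}. For example, $G$ may have a squared-exponential covariance and therefore analytic paths. We assume:
\begin{enumerate}[label=(\textit{C\arabic*})]
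\item $f_k(x,u)=\phi(x)^\top\beta_k(u)$, where $\phi:\cX\to\R^m$ is known and continuous, with linearly independent components.
\item Each $\beta_k$ is $C^2$ on $[0,1]$, and $\phi(x)^\top\beta_k'(u)>0$ for all $(x,u)$. The densities $\pi_z$ are Lipschitz in $u$, uniformly in $x$.
\end{enumerate}
This is the usual specification of instrumental quantile regression. If $\cX$ has $m$ points and $\phi$ consists of their indicators, (C1) is no restriction. The class therefore covers the nonparametric model with $m$ unordered treatments. Let $\cL_M$ be the set of outcome functions $\tilde f$ that satisfy (C1) with $\sup_{k,u}\|\tilde\beta_k(u)\|\le M$. They need not satisfy (C2). For $\alpha\in(0,1/2)$, put
\[
\mathrm{err}_\alpha(\tilde f,\tilde C)=\max_k\sup_{t\in[\alpha,1-\alpha]}\|\tilde\beta_k(t)-\beta_k(t)\|+\sup_{t\in[\alpha,1-\alpha]^p}|\tilde C(t)-C(t)| .
\]

\begin{theorem}\label{thm:linear}
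Assume (C1) and (C2). For almost every first stage, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $p=1$ and $m\ge3$, the interventional distribution is not identified among the SCMs that satisfy (C1).
\item If $p\ge2$, it is identified among these SCMs. Moreover, for all $M$ and $\alpha$ there is $K<\infty$ such that
\[
\mathrm{err}_\alpha(\tilde f,\tilde C)\le K\,\Delta(\tilde f,\tilde C)\qquad\text{for all candidates with }\tilde f\in\cL_M .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:linear}.\end{proof}

The proof follows Example~\ref{ex:count}. It refutes each wrong candidate with a $(2m+1)\times(2m+1)$ table of probabilities, and uses no tail behaviour.

\section{Consistency and confidence sets}\label{sec:est}

Suppose that we observe $n$ independent copies of $(Z,X,Y)$. Let $n_z$ be the size of group $z$ and $\hat P_z$ its empirical law of $(X,Y)$.

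\subsection{Linear quantile model class}

Define $\hat\Delta$ as $\Delta$ with $\hat P_z$ in place of $P_z$. By \citet{kiefer1961}, there is a constant $K_p\ge1$ such that the empirical distribution function of $n$ independent observations from any law on $\R^p$ has uniform error above $r/\sqrt n$ with probability at most $K_pe^{-r^2}$. For $\varepsilon\in(0,1)$, let
\[
\mathcal R_n=\Big\{(\tilde f,\tilde C):\ \tilde f\in\cL_M,\ \hat\Delta(\tilde f,\tilde C)\le\sqrt{\log(2K_p/\varepsilon)/\min(n_0,n_1)}\Big\}.
\]
If a group is empty, all candidates are retained.

\begin{theorem}\label{thm:rootn}
Suppose that $f\in\cL_M$.
\begin{enumerate}[label=(\alph*)]
\item For every SCM \eqref{eq:scm}, with or without densities, and every $n$, the set $\mathcal R_n$ contains $(f,C)$ with probability at least $1-\varepsilon$.
\item Under the assumptions of Theorem~\ref{thm:linear}(b), for almost every first stage and every $\alpha$,
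\[
\sup_{\mathcal R_n}\mathrm{err}_\alpha=O_P(n^{-1/2}).
\]
The same rate holds for any candidate that minimises $\hat\Delta$, subject to $\tilde f\in\cL_M$, to within $n^{-1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:est}.\end{proof}

A user therefore does not have to assume that the first stage is typical. An exceptional first stage can make the confidence set large, but cannot make it invalid.

\subsection{DIV in the general model class}

For an SCM with conditional laws $\tilde P_0,\tilde P_1$ of $(X,Y)$, the empirical DIV objective is the energy loss
\[
\hat L_n(\tilde P)=\frac1n\sum_{i=1}^n\Big[\E\|V_i-(X_i,Y_i)\|-\tfrac12\E\|V_i-V_i'\|\Big],
\]
where the expectations are over independent $V_i,V_i'\sim\tilde P_{Z_i}$.

\begin{theorem}\label{thm:div}
Assume (B1) and either (B2) or (B2*), and fix $M$ with $f\in\cF_M$. Consider any fitted SCM \eqref{eq:scm} with outcome functions in $\cF_M$ and $\hat L_n(\tilde P)\le\hat L_n(P)+O_P(1/n)$. For almost every first stage, its interventional distribution satisfies
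\[
\sup_{x,y}\big|\tilde F^{\dox}(y)-F^{\dox}(y)\big|\longrightarrow0\quad\text{in probability}.
\]
Under (B2), the error is $O_P(n^{-\kappa/(d+p+3)})$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:est}.\end{proof}

The theorem applies to a minimiser over any such family of SCMs that contains the truth. It puts no bound on the size, smoothness or noise dimension of the treatment generator. It does require monotone outcome generators, so it does not cover unconstrained outcome networks.

\section{Conclusion and future work}

When each outcome is monotone in its own noise, the dependence between outcomes carries causal information that separate analyses discard. In the smooth and linear classes studied here, this information lets one binary instrument identify the effects of any number of treatments, for almost every first stage. For sufficiently smooth $C^s$ models, and for linear models with at least three coefficients, the required number of outcomes is exactly two.

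Several questions remain. We do not claim that the thresholds in (B2) and (B2*) depend optimally on $d$. The nonparametric rate is very slow, and we have no matching lower bound. The stability constants must become large near unidentified models, and we have not assessed their size in applications. Finally, it would be useful to have explicit conditions for global identification, and an efficient algorithm for the nonconvex fitting problem.

\appendix

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}

Suppose first that $\pi_0\neq\pi_1$, and choose $t_0\in(0,1)$ with $\pi_0(\cdot,t_0)\ne\pi_1(\cdot,t_0)$. Both functions integrate to one, so they are linearly independent. Hence there are polynomials $q_1,q_2$ for which the matrix $\big(\int\pi_z(x,t_0)q_j(x)\,dx\big)_{z,j}$ is invertible. Let $q_3$ be a polynomial outside their span. For $(t,b)$ near $(t_0,0)\in\R\times\R^3$, put
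\[
\Lambda_z(t,b)=\int_\cX\int_0^{t+b^\top q(x)}\pi_z(x,u)\,du\,dx-t .
\]
These functions are $C^{s+1}$ and vanish at $b=0$. By the implicit function theorem, $\Lambda_0=\Lambda_1=0$ is solved locally by $(b_1,b_2)=\Gamma(t,b_3)$, where $\Gamma$ is $C^{s+1}$ and $\Gamma(t,0)=0$. If $\pi_0=\pi_1$, there is only one equation. We then take $q_1=1$, $b_2=0$ and $q_3$ nonconstant, and solve for $b_1$.

Let $b_3(t)=\epsilon\zeta(t)$ for a nonzero smooth function $\zeta$ supported near $t_0$. Extend the resulting solution $b(t)$ by zero. It tends to zero in $C^1$ as $\epsilon\to0$. So for small $\epsilon>0$, the map $t\mapsto r(x,t)=t+b(t)^\top q(x)$ is an increasing diffeomorphism of $[0,1]$ for every $x$.

Define $\tilde U$ by $U=r(X,\tilde U)$, and put $\tilde f(x,t)=f(x,r(x,t))$. Then $Y=\tilde f(X,\tilde U)$, and $\Lambda_z=0$ says that $\tilde U$ is uniform in both groups. The densities of $(X,\tilde U)$ are $\pi_z(x,r(x,t))\,\partial_tr(x,t)$, which are positive and $C^s$. This gives an SCM of the same class with the same observed law. Its interventional quantile function $\tilde f$ differs from $f$, because $b(t)^\top q$ is not identically zero. \qed

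\section{Proofs of Section~\ref{sec:ident}}

Throughout, $D=\pi_1+G^\circ-\pi_0$ is the contrast of the perturbed model. It is a Gaussian element of $\cE$. We prove almost sure statements about $D$ without conditioning, and apply them on the event that $\pi_1+G^\circ>0$.

\subsection{Gaussian preliminaries}

\begin{lemma}\label{lem:var}
Let $\lambda$ be a finite signed measure on $\cX\times[0,1]^p$.
\begin{enumerate}[label=(\alph*)]
\item If $\int e\,d\lambda\ne0$ for some $e\in\cE$, then $\Var(\int D\,d\lambda)>0$.
\item If $e\in C_c^\infty(\R^\ell)$ restricts to an element of $\cE$, then
\[
\Big(\int e\,d\lambda\Big)^2\le\|e\|_S^2\,\Var\Big(\int D\,d\lambda\Big),\qquad\|e\|_S^2:=(2\pi)^{-2\ell}\int\frac{|\hat e|^2}{S} ,
\]
whenever $\|e\|_S<\infty$. Here the hat denotes the Fourier transform.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda^\circ=\lambda-\mu\otimes\lambda_U$, where $\lambda_U$ is the $u$-marginal of $\lambda$. Then $\int G^\circ d\lambda=\int G\,d\lambda^\circ$, which has variance $\int|\widehat{\lambda^\circ}|^2S$. Also, $\int e\,d\lambda=\int e\,d\lambda^\circ$ for $e\in\cE$. In (a) this shows that $\lambda^\circ\ne0$, so the variance is positive. Part (b) follows from Fourier inversion and the Cauchy--Schwarz inequality.
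\end{proof}

By (a), finitely many such functionals that are linearly independent on $\cE$ give a Gaussian vector with nonsingular covariance when applied to $D$. The next fact is a version of Bulinskaya's lemma \citep[see][Chapter~6]{aw2009}.

\begin{lemma}\label{lem:zero}
Let $\Theta\subset\R^j$ and $j<l$. Let $T:\Theta\to\R^l$ be a random map that is almost surely Lipschitz on bounded sets. Suppose that each $T(\theta)$ is Gaussian with nonsingular covariance. Then almost surely $T$ has no zero.
\end{lemma}
\begin{proof}
Write $\Theta$ as a countable union of bounded sets on each of which the densities of $T(\theta)$ are uniformly bounded. Cover one such set by $O(\epsilon^{-j})$ balls of radius $\epsilon$ with centres in the set. If $T$ is $L$-Lipschitz on the set and has a zero there, then $\|T\|\le L\epsilon$ at some centre. This has probability $O(\epsilon^{l-j})$. Let $\epsilon\to0$ and take the union over integers $L$.
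\end{proof}

\begin{lemma}\label{lem:paths}
On $[0,1]^\ell$, the field $G$ of Section~\ref{sec:general} is almost surely $C^s$ under (B2) and Gevrey of order $\gamma$ under (B2*).
\end{lemma}
\begin{proof}
Under (B2), $\int\|\omega\|^{2s+\epsilon}S<\infty$ for some $\epsilon>0$. Kolmogorov's continuity criterion therefore applies to the mean-square derivatives of order up to $s$.

Under (B2*), a derivative of order $j$ has variance at most $\int\|\omega\|^{2j}S\le K^{j+1}(j!)^{2\gamma}$. By Sobolev embedding, $\E\|G\|_{C^j}\le K^{j+1}(j!)^\gamma$ with a larger $K$. Markov's inequality and the Borel--Cantelli lemma give $\|G\|_{C^j}\le(2K)^{j+1}(j!)^\gamma$ for all large $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

It suffices to treat one integer $M$. Step~I defines $N^p$ test statistics for each candidate. Step~II shows that, for a fixed wrong candidate, they are very unlikely to be all small. Steps~III and~IV make this uniform over candidates, and Step~V returns to the estimand. In Steps~I--III, constants depend on neither the candidate, nor $N$, nor the realisation of $G$.

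\medskip\noindent\textit{Choice of parameters.}
Under (B2) there is an integer $a\ge0$ with
\begin{equation}\label{eq:a}
pa\le s-1,\qquad(d+1)(s+d-pa)<p(s-a-1).
\end{equation}
If $s\ge d^2+3d+4$, take $a=\lfloor(s-1)/p\rfloor$. Then $s-pa\le p$, and
\[
(d+1)(d+p)\le(p-1)(d+1)(d+2)<(p-1)(s-1)\le p(s-a-1).
\]
Otherwise $p\ge d^2+3d+4$. Then $a=0$ works, because $s+d\le(d+2)(s-1)$.

Both sides of the second inequality in \eqref{eq:a} are positive integers. Hence $s-a-1\ge1$ and
\begin{equation}\label{eq:exp}
\frac{(d+1)(\sigma+d-pa)}{s-a-1}\le p-\frac1{2s}.
\end{equation}
Put $\nu=1/(4s)$ in this case. Under (B2*), take $a=0$ and choose $\nu\in(0,1)$ with
\begin{equation}\label{eq:exp2}
\frac{\gamma(d+1)+2}{\gamma-2}<p-\nu .
\end{equation}
This is possible because the left side is below $d+2$ when $\gamma>2d+6$.

\medskip\noindent\textit{Step I: test statistics.}
For $\tilde f\in\cF_M$, define
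\[
h_k(x,u)=\tilde F_k(x,f_k(x,u)),\qquad r_k(x,t)=F_k(x,\tilde f_k(x,t)).
\]
For each $x$, these are mutually inverse increasing diffeomorphisms of $[0,1]$. The candidate's reconstruction of the noise is $h(X,U)=(h_k(X,U_k))_k$. There is $L\ge1$ such that every $h_k$ is $L$-Lipschitz for the maximum norm. The $r_k$ are uniformly bounded in $C^s$ under (B2), and in $C^2$ under (B2*). Put
\[
\osc(h)=\max_k\max_{x,x',u}|h_k(x,u)-h_k(x',u)| .
\]

Choose $\varphi\in C_c^\infty(0,1)$ whose $a$th derivative $\psi$ is at least $1$ on some interval $[\xi-\delta,\xi+\delta]\subset(0,1)$. For $i\in\{0,\dots,N-1\}^p$, define
\[
\Psi_i(t)=\prod_{k=1}^p\psi(Nt_k-i_k),\qquad W_i(h)=\iint D(x,u)\,\Psi_i(h(x,u))\,du\,dx .
\]
The function $\Psi_i$ is supported in the open cell $\prod_k(i_k/N,(i_k+1)/N)$.

Let $H_z(t)=P_z(h(X,U)\le t)=P_z(Y\le\tilde f(X,t))$. Integration by parts gives
\[
W_i(h)=(-1)^p\int(H_1-H_0)\,\partial_1\cdots\partial_p\Psi_i\,dt .
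\]
Since $|H_1-H_0|\le2\Delta$, it follows that
\begin{equation}\label{eq:WD}
\max_i|W_i(h)|\le2\|\psi'\|_{L^1}^p\,\Delta(\tilde f,\tilde C).
\end{equation}

\medskip\noindent\textit{Step II: one wrong candidate.}
Let $\mathcal H_N$ be the set of $h$ as above with $\osc(h)\ge N^{-\nu}$. This set does not depend on $G$. We claim that, for all large $N$ and each $h\in\mathcal H_N$,
\begin{equation}\label{eq:small}
\mathbb P\Big(\max_i|W_i(h)|\le v_N\Big)\le\exp(-cN^{p-\nu}),
\end{equation}
where $v_N=cN^{-\sigma-\ell}$ under (B2) and $v_N=\exp(-KN^{1/(\gamma-2)})$ under (B2*).

After relabelling the outcomes, there are $x_0,x_1,u^*$ with
\[
t^*:=h_1(x_0,u^*)\ge h_1(x_1,u^*)+N^{-\nu}.
\]
Let $I$ be the set of $i$ with $[i_1/N,(i_1+1)/N]\subset[t^*-N^{-\nu}/2,\,t^*]$. For large $N$ we have $|I|\ge N^{p-\nu}/4$.

For $i\in I$, let $u^i$ solve $h_k(x_0,u^i_k)=(i_k+\xi)/N$ for all $k$. Choose cubes $Q_0\ni x_0$ and $Q_1\ni x_1$ in $[0,1]^d$, and $R_i\ni u^i$ in $[0,1]^p$, all with side $\delta/(LN)$. They have two properties.
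\begin{enumerate}[label=(\roman*)]
\item On $Q_0\times R_i$, we have $|Nh_k-i_k-\xi|\le\delta$ for all $k$. Thus $\Psi_i(h)\ge1$ there, and $\Psi_j(h)=0$ for $j\ne i$. In particular, the $R_i$ are disjoint. Also $h_1(x_0,u_1)\le t^*$ on $R_i$, so $u_1\le u^*$ on $R_i$.
\item On $Q_1\times R_i$, monotonicity gives $h_1(x,u_1)\le h_1(x,u^*)\le t^*-N^{-\nu}+\delta/N$. For large $N$ this is below $t^*-N^{-\nu}/2$. Thus $\Psi_j(h)=0$ there for all $j\in I$.
\end{enumerate}

Let $\chi(w)=\prod_{j\le\ell}\exp\{-1/(w_j(1-w_j))\}$ on $(0,1)^\ell$, and zero elsewhere. For a cube $Q$, let $\chi_Q$ be $\chi$ composed with the translation and dilation that map $Q$ onto $[0,1]^\ell$. Put
\[
e_i=\chi_{Q_0\times R_i}-\chi_{Q_1\times R_i}.
\]
The two terms are translates in $x$, so $e_i\in\cE$. By (i) and (ii), the matrix $\big(\iint e_i\,\Psi_j(h)\big)_{i,j\in I}$ is diagonal, with diagonal entries at least $cN^{-\ell}$. For nonzero $\lambda\in\R^I$, put $e_\lambda=\sum_i\lambda_ie_i$. Lemma~\ref{lem:var}(b) gives
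\begin{equation}\label{eq:var}
\Var\Big(\sum_{i\in I}\lambda_iW_i(h)\Big)\ge\frac{cN^{-2\ell}\|\lambda\|^4}{\|e_\lambda\|_S^2}.
\end{equation}

Under (B2), $\|\cdot\|_S$ is a multiple of the Sobolev norm of order $\sigma+\ell/2$. The $e_i$ have disjoint supports, so for every integer $j\ge0$ the Sobolev norm of $e_\lambda$ of order $j$ is at most $K_jN^{j-\ell/2}\|\lambda\|$. Interpolation gives $\|e_\lambda\|_S\le KN^\sigma\|\lambda\|$.

Under (B2*), we use that $\chi$ is compactly supported and Gevrey of order $2$, so that $|\hat\chi(\omega)|\le Ke^{-c\|\omega\|^{1/2}}$. Hence
\[
|\hat e_\lambda(\omega)|\le K\|\lambda\|\exp\{-c(\|\omega\|/N)^{1/2}\}.
\]
Outside a ball of radius $KN^{\gamma/(\gamma-2)}$, we have $c(\|\omega\|/N)^{1/2}\ge\|\omega\|^{1/\gamma}$. Splitting the integral at this radius gives $\|e_\lambda\|_S\le\exp(KN^{1/(\gamma-2)})\|\lambda\|$.

In both cases, \eqref{eq:var} shows that all eigenvalues of the covariance of $(W_i(h))_{i\in I}$ are at least $v_N^2$, for suitable constants in $v_N$. Whatever its mean, this Gaussian vector has density at most $(2\pi v_N^2)^{-|I|/2}$. It therefore lies in $[-v_N,v_N]^I$ with probability at most $(2/\pi)^{|I|/2}$. This proves \eqref{eq:small}.

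\medskip\noindent\textit{Step III: dependence on the candidate.}
For two candidates $h,\bar h$ with inverses $r,\bar r$, put
\[
\mathrm{dist}(h,\bar h)=\max_k\max_{0\le j\le a+1}\|\partial_t^j(r_k-\bar r_k)\|_\infty .
\]
The substitution $u=r(x,t)$ gives
\[
W_i(h)=\iint\Phi_r(x,t)\Psi_i(t)\,dt\,dx,\qquad\Phi_r(x,t)=D(x,r(x,t))\prod_k\partial_tr_k(x,t_k).
\]
Integrating by parts $a$ times in each $t_k$, we obtain
\[
W_i(h)=(-N)^{-pa}\iint\partial_{t_1}^a\cdots\partial_{t_p}^a\Phi_r(x,t)\prod_k\varphi(Nt_k-i_k)\,dt\,dx .
\]
The function $r_k$ depends on $t$ only through $t_k$. So the mixed derivative is a finite sum of terms of the following form: a $u$-derivative of $D$ of order at most $pa$, evaluated at $(x,r(x,t))$, times factors $\partial_t^jr_k$ with $j\le a+1$. These factors are uniformly bounded, and each cell has volume $N^{-p}$. Consequently,
\begin{equation}\label{eq:lip}
\max_i|W_i(h)-W_i(\bar h)|\le K\|D\|_{C^{pa+1}}N^{-p-pa}\,\mathrm{dist}(h,\bar h).
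\end{equation}
The norm of $D$ is almost surely finite, by Lemma~\ref{lem:paths} and the choice of $a$.

Let $\mathcal N(\epsilon)$ be the covering number of the set of all $h$ in this distance. A ball of $C^j([0,1]^{d+1})$ has logarithmic covering number $O(\epsilon^{-(d+1)/j})$ in the supremum norm \citep{kt1961}. Under (B2), each derivative that enters the distance lies in a fixed ball of $C^{s-a-1}$. Hence
\begin{equation}\label{eq:ent}
\log\mathcal N(\epsilon)\le K\epsilon^{-(d+1)/(s-a-1)} .
\end{equation}

Under (B2*), we have $a=0$ and $F_k\in C^2$. It is therefore enough to cover the functions $\tilde f_k$ and $\partial_u\tilde f_k$ in the supremum norm. They are Gevrey with a common constant. On cubes of side $cj^{1-\gamma}$, their Taylor polynomials of degree below $j$ have error at most $Ke^{-j}$. There are $O(j^{\gamma(d+1)})$ coefficients in total, and each can be stored to the required accuracy in $O(j\log j)$ bits. Taking $j$ of order $\log(1/\epsilon)$ gives, for small $\epsilon$,
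\begin{equation}\label{eq:ent2}
\log\mathcal N(\epsilon)\le K\{\log(1/\epsilon)\}^{\gamma(d+1)+2}.
\end{equation}

\medskip\noindent\textit{Step IV: all wrong candidates.}
Put $\epsilon_N=v_NN^{p+pa}/\log N$. Under (B2), \eqref{eq:exp} and \eqref{eq:ent} give
\[
\log\mathcal N(\epsilon_N/2)\le KN^{p-1/(2s)}(\log N)^{d+1}=o(N^{p-\nu}).
\]
Under (B2*), the bound $o(N^{p-\nu})$ follows from \eqref{eq:exp2} and \eqref{eq:ent2}.

Choose a deterministic $\epsilon_N$-net of $\mathcal H_N$ with at most $\mathcal N(\epsilon_N/2)$ points, all in $\mathcal H_N$. By \eqref{eq:small}, the probability that some point of the net has $\max_i|W_i|\le v_N$ is summable in $N$. So almost surely this happens for only finitely many $N$. By \eqref{eq:lip}, moving to the nearest point of the net changes each $W_i$ by at most $K\|D\|_{C^{pa+1}}v_N/\log N$. Hence, almost surely, there is $N_0$ such that
\[
\max_i|W_i(h)|\ge v_N/2\qquad\text{for all }N\ge N_0\text{ and all }h\in\mathcal H_N .
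\]
Together with \eqref{eq:WD}, this shows that for all candidates and all $N\ge N_0$,
\begin{equation}\label{eq:key}
\osc(h)\ge N^{-\nu}\quad\Longrightarrow\quad\Delta(\tilde f,\tilde C)\ge cv_N .
\end{equation}
Thus $\Delta=0$ implies $\osc(h)=0$, and $\osc(h)\to0$ uniformly as $\Delta\to0$.

Under (B2), if $\osc(h)>0$, apply \eqref{eq:key} with $N=\max\{N_0,\lceil\osc(h)^{-1/\nu}\rceil\}$. Since $\osc(h)\le1$ and $(\sigma+\ell)/\nu\le1/\kappa$, we obtain $\osc(h)\le K\Delta^\kappa$. Here $K$ may depend on $N_0$.

\medskip\noindent\textit{Step V: the interventional distribution.}
Fix $x$ and $y\in[0,1]^p$, and put $t_k=\tilde F_k(x,y_k)$. Then
\[
\tilde F^{\dox}(y)=\tilde C(t),\qquad F^{\dox}(y)=P_0\big(h(x,U)\le t\big).
\]
Each component of $h(x,U)$ is within $\osc(h)$ of that of $h(X,U)$. So the second quantity lies between $H_0(t-\osc(h)\mathbf 1)$ and $H_0(t+\osc(h)\mathbf 1)$. The distribution functions $H_0$ and $\tilde C$ differ by at most $\Delta$, and a copula is $1$-Lipschitz in each argument. Therefore
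\[
\big|\tilde F^{\dox}(y)-F^{\dox}(y)\big|\le\Delta+p\,\osc(h).
\]
Both parts of the theorem now follow from Step~IV. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

For $b\in\R^m$, put
\[
\rho_k(x,b)=F_k(x,\phi(x)^\top b),\qquad w_k(x,t)=\frac{\phi(x)}{\phi(x)^\top\beta_k'(t)} .
\]
By (C2), $\rho_k$ is continuous, and Lipschitz in $b$ uniformly in $x$. The events $\{Y_k\le\phi(X)^\top b\}$ and $\{U_k\le\rho_k(X,b)\}$ agree almost surely. Uniformly in $x$ and in $t\in[\alpha,1-\alpha]$, as $\delta\to0$,
\begin{equation}\label{eq:rho}
\rho_k(x,\beta_k(t)+\delta)=t+w_k(x,t)^\top\delta+O(\|\delta\|^2).
\end{equation}

\medskip\noindent\textbf{Part (a).}
The functions $\Lambda_z(t,b)=P_z\{Y_1\le\phi(X)^\top(\beta_1(t)+b)\}-t$ are $C^1$ near $(1/2,0)$ and vanish at $b=0$. At $(1/2,0)$, both gradients in $b$ have inner product one with $\beta_1'(1/2)$. They are therefore linearly independent unless they are equal.

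Their difference is $\int D(x,1/2)w_1(x,1/2)\,\mu(dx)$. Some component of $w_1(\cdot,1/2)$ is nonconstant, so Lemma~\ref{lem:var}(a) shows that the difference is almost surely nonzero. Since $m\ge3$, we can solve $\Lambda_0=\Lambda_1=0$ for two coordinates of $b$ and let a third be a small bump in $t$. As in Appendix~\ref{app:one}, this gives a different, strictly increasing quantile function $\phi(x)^\top(\beta_1(t)+b(t))$ that reproduces the observed law.

\medskip\noindent\textbf{Part (b).}
We work with outcomes $1$ and $2$. The almost sure statements then hold simultaneously for all ordered pairs of outcomes. Let $\bar D(x,u_1,u_2)$ be $D$ with the other noises integrated out, and put $N=2m+1$. Define
\[
J(b_1,b_2)=\int_\cX\int_0^{\rho_1(x,b_1)}\!\!\int_0^{\rho_2(x,b_2)}\bar D(x,u_1,u_2)\,du_2\,du_1\,\mu(dx).
\]
This is the difference between the two groups in the probability of $\{Y_1\le\phi(X)^\top b_1,\ Y_2\le\phi(X)^\top b_2\}$. Step~I proves global uniqueness, Step~II shows that the linearised equations have full rank, and Step~III combines the two.

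\medskip\noindent\textit{Step I: global uniqueness.}
We show that the following holds almost surely. Let $b_1,b_2:(0,1)\to\R^m$ be bounded, with $\phi(x)^\top b_k(\cdot)$ nondecreasing for all $x$. If
\begin{equation}\label{eq:exact}
P_0\{Y_k\le\phi(X)^\top b_k(t)\}=t\quad\text{and}\quad J(b_1(t),b_2(t'))=0\qquad\text{for }k=1,2\text{ and all }t,t',
\end{equation}
then $b_k=\beta_k$ on $(0,1)$.

Let $\Theta\subset\R^{2m(N+1)}$ be the set of $\theta=(b_{k,i}:k=1,2,\ 0\le i\le N)$ for which there are $x_0,x_1\in\cX$ with
\begin{equation}\label{eq:theta}
\rho_k(x_0,b_{k,0})<\dots<\rho_k(x_0,b_{k,N})\quad(k=1,2),\qquad\rho_1(x_0,b_{1,N})<\min_i\rho_1(x_1,b_{1,i}).
\end{equation}
For $1\le i,j\le N$, put
\[
T_{ij}(\theta)=J(b_{1,i},b_{2,j})-J(b_{1,i-1},b_{2,j})-J(b_{1,i},b_{2,j-1})+J(b_{1,i-1},b_{2,j-1}).
\]
This is the oriented integral of $\bar D$ over a rectangle in $(u_1,u_2)$ that depends on $x$. It is Lipschitz in $\theta$.

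For $\theta\in\Theta$, these $N^2$ functionals of $D$ are linearly independent on $\cE$. Indeed, let $\zeta_{ij}$ be a continuous probability density with compact support in the open $(i,j)$th rectangle at $x_0$. Let $\chi_0,\chi_1$ be continuous $\mu$-densities supported in small neighbourhoods of $x_0,x_1$. By \eqref{eq:theta}, the support of $\zeta_{ij}$ lies in the $(i,j)$th rectangle and meets no other for $x$ near $x_0$. It meets no rectangle for $x$ near $x_1$. So on the function
\[
(\chi_0(x)-\chi_1(x))\,\zeta_{ij}(u_1,u_2)\in\cE,
\]
the $(i,j)$th functional equals one and the others vanish. Since $N^2=2m(N+1)+1$, Lemmas~\ref{lem:var} and~\ref{lem:zero} show that almost surely $T$ has no zero on $\Theta$.

Now let $b_1,b_2$ satisfy \eqref{eq:exact}, and put $r_k(x,t)=\rho_k(x,b_k(t))$. The vectors $\phi(x)$ span $\R^m$, so $b_k$ has one-sided limits and the functions $r_k(\cdot,t\pm)$ are continuous. By \eqref{eq:exact}, the region between them has $P_0$-probability zero. As $\pi_0>0$ and $\mu$ has support $\cX$, they coincide. In the same way, $r_k(\cdot,0+)=0$ and $r_k(\cdot,1-)=1$. Thus each $r_k(x,\cdot)$ is continuous and nondecreasing, and takes every value in $(0,1)$.

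Suppose that $r_1(x_0,t^*)<r_1(x_1,t^*)$ for some $x_0,x_1,t^*$. Choose $N+1$ levels above $t^*$ at which $r_1(x_0,\cdot)$ takes distinct values below $r_1(x_1,t^*)$. Choose also $N+1$ levels at which $r_2(x_0,\cdot)$ takes distinct values. The values of $b_1$ and $b_2$ at these levels form a point of $\Theta$. By \eqref{eq:exact} it is a zero of $T$, which is a contradiction.

Hence $r_1(\cdot,t)$ is constant for every $t$, and by \eqref{eq:exact} the constant is $t$. This means that $\phi(x)^\top b_1(t)=\phi(x)^\top\beta_1(t)$ for all $x$, so $b_1=\beta_1$. By symmetry, $b_2=\beta_2$.

\medskip\noindent\textit{Step II: rank conditions.}
Define $B_k(t)=\E[w_k(X,t)\mid U_k=t,Z=0]$, which does not depend on $G$, and
\begin{align*}
A_1(t,t')&=\int_\cX\int_0^{t'}\bar D(x,t,v)\,w_1(x,t)\,dv\,\mu(dx),\\
A_2(t,t')&=\int_\cX\int_0^{t}\bar D(x,v,t')\,w_2(x,t')\,dv\,\mu(dx).
\end{align*}
We use \eqref{eq:rho}, the Lipschitz property of the densities, and $D\in\cE$. Uniformly in $t,t'\in[\alpha,1-\alpha]$, they give
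\begin{align}
P_0\{Y_k\le\phi(X)^\top(\beta_k(t)+\delta)\}-t&=B_k(t)^\top\delta+O(\|\delta\|^2),\label{eq:lin1}\\
J(\beta_1(t)+\delta,\beta_2(t')+\delta')&=A_1(t,t')^\top\delta+A_2(t,t')^\top\delta'+O(\|\delta\|^2+\|\delta'\|^2).\label{eq:lin2}
\end{align}
Put $\tau_i=i/(N+1)$. We claim that almost surely:
\begin{enumerate}[label=(R\arabic*)]
\item If $B_k(\tau_i)^\top\delta_{k,i}=0$ and $A_1(\tau_i,\tau_j)^\top\delta_{1,i}+A_2(\tau_i,\tau_j)^\top\delta_{2,j}=0$ for $k=1,2$ and all $1\le i,j\le N$, then all $\delta_{k,i}$ vanish.
\item For every $t\in(0,1)$, if $B_1(t)^\top\delta=0$ and $A_1(t,\tau_j)^\top\delta=0$ for all $1\le j\le N$, then $\delta=0$.
\end{enumerate}

If $\delta\ne0$ and $B_k(t)^\top\delta=0$, then $w_k(\cdot,t)^\top\delta$ is nonconstant. Otherwise it would be identically zero, contradicting (C1). For such $(t,\delta)$ with $k=1$, let $\chi_{t,\delta}$ be $w_1(\cdot,t)^\top\delta$ minus its $\mu$-mean. Let $\zeta_j$ be a continuous probability density with compact support in $(\tau_{j-1},\tau_j)$.

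For (R2), evaluate the functional $D\mapsto A_1(t,\tau_{j'})^\top\delta$ at $\chi_{t,\delta}(x)\zeta_j(u_2)\in\cE$. The result is $\mathbf 1\{j\le j'\}\int\chi_{t,\delta}^2\,d\mu$. So the $N$ functionals are linearly independent. Their values at $D$ are Lipschitz on bounded sets in $(t,\delta)\in(0,1)\times\R^m$. Since $m+1<N$, Lemma~\ref{lem:zero} gives (R2).

For (R1), fix the sets $I_k=\{i:\delta_{k,i}\ne0\}$. By symmetry we may assume that $|I_1|\ge\max(|I_2|,1)$. Consider the $N|I_1|$ equations involving $A_1,A_2$ with $i\in I_1$. Evaluate their left sides, as functionals of $D$, at
\[
\chi_{\tau_i,\delta_{1,i}}(x)\,\vartheta_i(u_1)\,\zeta_j(u_2)\in\cE,\qquad i\in I_1,\ 1\le j\le N,
\]
where $\vartheta_i$ is continuous with $\vartheta_i(\tau_{i'})=\mathbf 1\{i=i'\}$. The $A_2$ terms vanish, because $\zeta_j$ is zero at every $\tau_{j'}$. The $A_1$ terms form a block diagonal matrix whose blocks are the invertible triangular matrices found for (R2). The nonzero $\delta_{k,i}$ have at most $2m|I_1|<N|I_1|$ coordinates in total, so Lemma~\ref{lem:zero} excludes a solution. There are finitely many choices of $(I_1,I_2)$, and (R1) follows.

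\medskip\noindent\textit{Step III: stability.}
We may assume that $\alpha\le\tau_1$. Taking $t=(1,\dots,1)$ in the definition of $\Delta$ gives $P_z(Y\le\tilde f(X,\mathbf 1))\ge1-\Delta$. Setting all but one or two of the levels equal to one then gives
\begin{equation}\label{eq:approx}
\big|P_0\{Y_k\le\phi(X)^\top\tilde\beta_k(t)\}-t\big|\le2\Delta,\qquad\big|J(\tilde\beta_1(t),\tilde\beta_2(t'))\big|\le4\Delta .
\end{equation}

Consider any sequence of candidates in $\cL_M$ with $\Delta\to0$. Apply Helly's selection theorem to $\phi(x)^\top\tilde\beta_k(\cdot)$ at $m$ points $x$ where the vectors $\phi(x)$ form a basis. Every subsequence has a further subsequence along which $\tilde\beta_1$ and $\tilde\beta_2$ converge pointwise. The limits satisfy \eqref{eq:exact}, so by Step~I they are $\beta_1$ and $\beta_2$. By monotonicity and continuity of the limit, the convergence is uniform on $[\alpha,1-\alpha]$. Hence $\delta_k=\tilde\beta_k-\beta_k$ is uniformly small on this interval whenever $\Delta$ is small.

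Put $\delta_*=\max\{\|\delta_k(\tau_i)\|:k=1,2,\ 1\le i\le N\}$. By (R1) and \eqref{eq:lin1}--\eqref{eq:approx}, we have $\delta_*\le K(\Delta+\delta_*^2)$. So $\delta_*\le K\Delta$ for small $\Delta$. The linear map in (R2) is injective and continuous in $t$, so its least singular value is bounded away from zero on $[\alpha,1-\alpha]$. Therefore
\[
\|\delta_1(t)\|\le K\big(\Delta+\delta_*+\|\delta_1(t)\|^2\big),
\]
and $\|\delta_1(t)\|\le K\Delta$ on this interval for small $\Delta$. The same holds for every outcome.

Finally, for $t\in[\alpha,1-\alpha]^p$,
\[
|\tilde C(t)-C(t)|\le\Delta+\big|P_0(Y\le\tilde f(X,t))-P_0(Y\le f(X,t))\big|\le\Delta+K\max_k\|\delta_k(t_k)\|\le K\Delta .
\]
This proves the inequality when $\Delta$ is below some positive threshold. Above the threshold it holds with a larger $K$, because $\mathrm{err}_\alpha$ is bounded on $\cL_M$. Identification follows by taking $\Delta=0$ and letting $\alpha\downarrow0$. \qed

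\section{Proofs of Section~\ref{sec:est}}\label{app:est}

\begin{proof}[Proof of Theorem~\ref{thm:rootn}]
(a) For the true model, $\{Y\le f(X,t)\}=\{U\le t\}$. Given the instruments, the noise vectors in each group are independent with distribution function $C$. Kiefer's inequality bounds the failure probability in each group by $\varepsilon/2$.

(b) Each set $\{y\le\tilde f(x,t)\}$ is an intersection of $p$ half-spaces in the variables $(\phi(x),y)$. These sets belong to a Vapnik--Chervonenkis class, so $\sup|\hat\Delta-\Delta|=O_P(n^{-1/2})$ \citep[Sections~2.5--2.6]{vw1996}. Thus $\Delta=O_P(n^{-1/2})$ uniformly on $\mathcal R_n$. The same holds for an approximate minimiser, because $\hat\Delta(f,C)=O_P(n^{-1/2})$. Now apply Theorem~\ref{thm:linear}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
For laws $Q,Q'$ on $[0,1]^\ell$, take independent $V,V'\sim Q$ and $W,W'\sim Q'$. The energy distance $\mathcal D$ satisfies
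\[
\mathcal D(Q,Q')^2:=2\E\|V-W\|-\E\|V-V'\|-\E\|W-W'\|
=c_\ell\int\frac{\big|\E e^{i\omega^\top V}-\E e^{i\omega^\top W}\big|^2}{\|\omega\|^{\ell+1}}\,d\omega
\]
for a constant $c_\ell>0$ \citep{sr2013}. In particular, it is a metric.

Up to a term that does not depend on $\tilde P$, the loss $\hat L_n(\tilde P)$ equals $\sum_z\frac{n_z}{2n}\mathcal D(\tilde P_z,\hat P_z)^2$. Given the instruments, $\E\,\mathcal D(P_z,\hat P_z)^2\le\sqrt\ell/n_z$. The assumption on the loss and the triangle inequality therefore give
\[
\mathcal D(\tilde P_z,P_z)=O_P(n^{-1/2}),\qquad z=0,1 .
\]

Let $A=\{(x,y)\in[0,1]^\ell:y\le\tilde f(x,t)\}$, so that $\tilde P_z(A)=\tilde C(t)$. Let $B$ be either $A$ or its complement in the cube. For $\epsilon\in(0,1)$, let $w$ be the indicator of the $\epsilon$-neighbourhood of $B$, convolved with a standard mollifier of radius $\epsilon$. Then $0\le w\le1$, with $w=1$ on $B$ and $w=0$ at distance more than $2\epsilon$ from $B$. By Plancherel's theorem,
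\[
\int|\hat w(\omega)|^2\|\omega\|^{\ell+1}d\omega\le K\epsilon^{-\ell-1}.
\]
A point of the cube outside $B$ with $w>0$ lies within $K\epsilon$ of one of the $p$ Lipschitz graphs $y_k=\tilde f_k(x,t_k)$. The true law of $(X,Y)$ has a bounded density, so such points have $P_z$-probability at most $K\epsilon$. Fourier inversion and the Cauchy--Schwarz inequality now give
\[
\tilde P_z(B)-P_z(B)\le K\epsilon+\int w\,d(\tilde P_z-P_z)\le K\epsilon+K\epsilon^{-(\ell+1)/2}\,\mathcal D(\tilde P_z,P_z).
\]
The constants are uniform in $t$ and in $\tilde f\in\cF_M$. Use both choices of $B$ and take $\epsilon=n^{-1/(\ell+3)}$. This yields $\Delta(\tilde f,\tilde C)=O_P(n^{-1/(\ell+3)})$, and Theorem~\ref{thm:general}(b) completes the proof.
\end{proof}

\end{document}
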